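\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\newcommand\Prob{{\mathbb P}}
\newcommand\R{{\mathbb R}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{Beta Dyson's Brownian Motions in the Freezing Regime:\\ A Pathwise Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
When the number of particles and their initial positions are fixed and $\beta\to\infty$, beta Dyson's Brownian motions converge in probability, uniformly on bounded time intervals, to the finite free convolution of the initial data with scaled zeros of a Hermite polynomial. We give a short proof of this theorem of Nakano, Trinh and Wang, for all initial data, including those with coinciding points. The proof rests on Rolle's theorem and an elementary maximum argument, and uses no stochastic calculus. It shows that, in the uniform norm, the distance of the $N$ particles from their limit is at most $N$ times the size of the driving noise.
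\end{abstract}

\section{Introduction}

Beta Dyson's Brownian motions with initial data $a_1\le\dots\le a_N$ are the continuous processes $\lambda_1^{(\beta)}(t)\le\dots\le\lambda_N^{(\beta)}(t)$ which solve
\begin{equation}\label{DBM}
	\lambda_i^{(\beta)}(t)=a_i+\sqrt{\frac2\beta}\,b_i(t)
	+\int_0^t\sum_{j:j\ne i}\frac{ds}{\lambda_i^{(\beta)}(s)-\lambda_j^{(\beta)}(s)},
	\qquad (i=1,\dots,N).
\end{equation}
The parameter $\beta>0$ is the inverse temperature, and $b=(b_1,\dots,b_N)$ is a standard Brownian motion in $\R^N$. It is part of the meaning of \eqref{DBM} that, almost surely, each integrand is defined for almost every $s$ and is integrable on bounded intervals. Strong existence and uniqueness are due to C\'epa and L\'epingle \cite{CL}. If all $a_i$ vanish, the law at time one is the Gaussian beta ensemble.

The freezing regime is the limit $\beta\to\infty$ with $N$ fixed. In this limit the Gaussian beta ensemble concentrates at the zeros $z_1<\dots<z_N$ of the Hermite polynomial
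\begin{equation}\label{Hermite}
	H_N(x)=\sum_{0\le m\le N/2}\Big(-\frac12\Big)^m\frac{N!}{m!\,(N-2m)!}\,x^{N-2m},
\end{equation}
see \cite{DE}. For the processes, removing the noise from \eqref{DBM} leaves the ordinary differential equations (ODEs)
\begin{equation}\label{ODE}
	y_i'(t)=\sum_{j:j\ne i}\frac1{y_i(t)-y_j(t)},\qquad y_i(0)=a_i,\qquad (i=1,\dots,N).
\end{equation}
For distinct $a_i$, Andraus and Voit \cite[Theorem 2.4]{AV} proved convergence to the solution of \eqref{ODE}, at rate $\beta^{-1/2}$, by comparing the two equations path by path. Their estimate involves a Lipschitz constant of the drift, which blows up when initial points merge. Voit and Woerner \cite{VW} showed that \eqref{ODE} remains uniquely solvable for coinciding initial points.

Nakano, Trinh and Wang \cite[Theorems 1.1 and 3.1]{NTW} proved the law of large numbers for arbitrary initial data, and expressed the limit by the finite free convolution $\boxplus_N$ (Definition~\ref{defn:FFC}). They apply It\^o's formula to each elementary symmetric polynomial of the particles, control the martingale parts by moment bounds and Doob's inequality, take limits by induction on the degree, and then pass from coefficients to roots uniformly in time. We obtain their theorem from a single pathwise inequality. For $T>0$ and a continuous function $f\colon[0,T]\to\R^N$, write
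\[
	\|f\|=\max_{1\le i\le N}\,\max_{0\le t\le T}|f_i(t)|.
\]

\begin{theorem}\label{thm:main}
Fix $N\ge1$, $T>0$ and real numbers $a_1\le\dots\le a_N$, and put
\begin{equation}\label{y}
	y(t)=(a_1,\dots,a_N)\boxplus_N\sqrt t\,(z_1,\dots,z_N).
\end{equation}
For every $\beta>0$, the solution of \eqref{DBM} satisfies
\begin{equation}\label{bound}
	\|\lambda^{(\beta)}-y\|\le N\sqrt{2/\beta}\;\|b\|\quad\text{almost surely}.
\end{equation}
In particular, as $\beta\to\infty$, $\lambda^{(\beta)}(t)$ converges to $y(t)$ in probability, uniformly for $t\in[0,T]$.
\end{theorem}

The idea is to follow sums over groups of particles. Forces inside a group cancel. For a suitably extremal group, all the remaining forces act to reduce its deviation from $y$. Only their sign matters, so the singularity of the drift never has to be estimated. Continuity of paths is the only property of Brownian motion that enters, and no non-collision theorem is needed.

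The proof has two parts. In Sect.~\ref{sect:FFC} we check that \eqref{y} solves the ODEs~\eqref{ODE}; this is known, but we include a full argument. In Sect.~\ref{sect:LLN} we compare \eqref{DBM} with \eqref{ODE}.

\section{Finite free convolution with Hermite polynomials}
\label{sect:FFC}

We first recall the convolution from \cite{MSS}, in the form used in \cite{NTW}.

\begin{definition}\label{defn:FFC}
For $p(x)=\sum_{i=0}^N(-1)^i\alpha_ix^{N-i}$ and $q(x)=\sum_{j=0}^N(-1)^j\gamma_jx^{N-j}$, set
\[
	(p\boxplus_Nq)(x)=\sum_{i+j\le N}(-1)^{i+j}\frac{(N-i)!\,(N-j)!}{N!\,(N-i-j)!}\,\alpha_i\gamma_j\,x^{N-i-j}.
\]
If two real $N$-tuples are the roots of monic polynomials $p$ and $q$, their finite free convolution is the tuple of roots of $p\boxplus_Nq$, listed in ascending order.
\end{definition}

Let $D=d/dx$. Summing over $i$ first gives $p\boxplus_Nq=\sum_j(-1)^j\gamma_j\frac{(N-j)!}{N!}D^jp$. Take $p(x)=\prod_i(x-a_i)$ and $q(x)=\prod_i(x-\sqrt t\,z_i)$. By \eqref{Hermite}, $\gamma_j=0$ for odd $j$, and $\gamma_{2m}\frac{(N-2m)!}{N!}=\frac{(-t/2)^m}{m!}$. Hence $y_1(t),\dots,y_N(t)$ are the roots of
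\begin{equation}\label{heat}
	p_t:=\sum_{m\ge0}\frac{(-t/2)^m}{m!}D^{2m}p=e^{-tD^2/2}p,
\end{equation}
where the sum is finite.

\begin{lemma}\label{lem:ODE}
For $t>0$ the roots of $p_t$ are real and distinct. The function $y$ is continuous on $[0,\infty)$, smooth on $(0,\infty)$, and solves \eqref{ODE} for $t>0$.
\end{lemma}

\begin{proof}
Fix $t>0$ and $c\in\R$. Let $f$ be a real polynomial and $g=e^{-tD^2/2}f$. From $D^k(xf)=xD^kf+kD^{k-1}f$ we get
\begin{equation}\label{Rodrigues}
	e^{-tD^2/2}\big[(x-c)f\big]=(x-c)g-tg'
	=-t\,e^{(x-c)^2/(2t)}\,D\big[e^{-(x-c)^2/(2t)}g\big].
\end{equation}
If $g$ has $n$ distinct real roots, the function in the last bracket vanishes at these roots and at $\pm\infty$. By Rolle's theorem, the polynomial \eqref{Rodrigues} then has $n+1$ distinct real roots. Starting from $f=1$ and inserting the factors $x-a_i$ one at a time, we find that $p_t$ has $N$ distinct real roots.

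The roots of a monic polynomial depend continuously on its coefficients, and simple roots depend smoothly on them. This gives the regularity of $y$, and $y_i(0)=a_i$ since $p_0=p$. Finally, differentiate $p_t(y_i(t))=0$ in $t$. Since $\partial_tp_t=-\frac12p_t''$ and $p_t(x)=\prod_j(x-y_j(t))$, we obtain
\[
	y_i'=\frac{p_t''(y_i)}{2p_t'(y_i)}=\sum_{j:j\ne i}\frac1{y_i-y_j}.\qedhere
\]
\end{proof}

\begin{remark}
The ingredients of this section are known. For \eqref{heat}, see \cite{Kab} or \cite[Appendix B]{NTW}. Identity \eqref{Rodrigues} is the raising relation behind the Rodrigues formula for multiple Hermite polynomials \cite[\S3.4]{VC}. The motion of simple zeros under the heat flow is computed in \cite[Lemma 2.4]{CSV}.
\end{remark}

\section{Law of large numbers in the freezing regime}
\label{sect:LLN}

We first reduce the theorem to a statement about deterministic paths.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
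By \eqref{DBM} and Lemma~\ref{lem:ODE}, the paths $x=\lambda^{(\beta)}$, $w=\sqrt{2/\beta}\,b$ and $y$ almost surely satisfy the assumptions of Lemma~\ref{lem:comparison} below. Its conclusion is \eqref{bound}. Since $\|b\|$ is almost surely finite, for every $\varepsilon>0$,
\[
	\Prob\big(\|\lambda^{(\beta)}-y\|\ge\varepsilon\big)
	\le\Prob\Big(\|b\|\ge\frac\varepsilon N\sqrt{\beta/2}\Big)\to0
	\quad\text{as}\quad\beta\to\infty.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:comparison}
Let $x,y,w\colon[0,T]\to\R^N$ be continuous. Suppose that $y(0)=(a_1,\dots,a_N)$, and that on $(0,T]$, $y$ satisfies $y_1<\dots<y_N$ and solves \eqref{ODE}. Suppose that $x_1<\dots<x_N$ almost everywhere, and that
\[
	x_i(t)=a_i+w_i(t)+\int_0^t\sum_{j:j\ne i}\frac{ds}{x_i(s)-x_j(s)},\qquad (i=1,\dots,N),
\]
with integrands integrable on $[0,T]$. Then $\|x-y\|\le N\|w\|$.
\end{lemma}

\begin{proof}
Put $v=x-y-w$, and $v_S=\sum_{i\in S}v_i$ for $S\subset\{1,\dots,N\}$. The function $v$ is continuous, vanishes at $0$, and is absolutely continuous on compact subintervals of $(0,T]$. Interactions within $S$ cancel in pairs, so that almost everywhere
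\begin{equation}\label{vS}
	v_S'=\sum_{i\in S,\;j\notin S}\Big(\frac1{x_i-x_j}-\frac1{y_i-y_j}\Big).
\end{equation}
In particular, $v_1+\dots+v_N\equiv0$. Fix $\delta>\|w\|$. We claim that
\begin{equation}\label{claim}
	\Phi(t,S):=v_S(t)-\delta\,|S|\,(N-|S|)\le0\quad\text{for all $t\in[0,T]$ and all $S$}.
\end{equation}

Otherwise $\Phi$ attains a positive maximum at some pair $(t_0,S)$. Then $t_0>0$ and $0<|S|<N$. Let $i\in S$ and $j\notin S$. By maximality, and because $k\mapsto k(N-k)$ has second difference $-2$,
\[
	0\le2\Phi(t_0,S)-\Phi(t_0,S\setminus\{i\})-\Phi(t_0,S\cup\{j\})=v_i(t_0)-v_j(t_0)-2\delta.
\]
Since $x-y=v+w$ and $|w_i-w_j|<2\delta$, it follows that
\[
	x_i-x_j>y_i-y_j,\qquad (i\in S,\ j\notin S),
\]
at time $t_0$, and by continuity on an interval $[t_1,t_0]$ with $0<t_1<t_0$. Almost everywhere the two sides are nonzero and have the same sign, because $x$ and $y$ are ordered in the same way. As $1/r$ decreases on each half-line, every term in \eqref{vS} is negative almost everywhere on $[t_1,t_0]$. Thus $\Phi(t_1,S)>\Phi(t_0,S)$, a contradiction which proves \eqref{claim}.

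Apply \eqref{claim} to $\{i\}$ and to its complement, for which $v_S=-v_i$. This gives $|v_i|\le(N-1)\delta$, and so $|x_i-y_i|\le|v_i|+|w_i|\le N\delta$. Now let $\delta\downarrow\|w\|$.
\end{proof}

\begin{remark}
The inequalities \eqref{claim} say that $v$ never leaves a certain convex polytope, a permutohedron. Trapping a difference of two solutions in a convex set is the method by which Dupuis and Ishii \cite{DI} prove Lipschitz continuity for the Skorokhod problem. Lemma~\ref{lem:comparison} adapts that idea to the singular drift in \eqref{DBM}, where it replaces the Lipschitz estimate of \cite{AV}.
\end{remark}

\begin{remark}
Combining \eqref{bound} with the standard estimate $\Prob(\max_{t\le T}|b_i(t)|\ge r)\le2e^{-r^2/(2T)}$ yields, for all $\beta,\varepsilon>0$ and uniformly in the initial data,
\[
	\Prob\big(\|\lambda^{(\beta)}-y\|\ge\varepsilon\big)\le2N\exp\Big(-\frac{\beta\varepsilon^2}{4N^2T}\Big).
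\]
The order $\beta^{-1/2}$ in \eqref{bound} cannot be improved, because $\sum_i(\lambda_i^{(\beta)}-y_i)=\sqrt{2/\beta}\,\sum_ib_i$.
\end{remark}

\begin{thebibliography}{99}

\bibitem{AV}
Andraus, S., Voit, M.: Limit theorems for multivariate Bessel processes in the freezing regime.
Stochastic Process. Appl. \textbf{129}, 4771--4790 (2019)

\bibitem{CL}
C\'epa, E., L\'epingle, D.: Diffusing particles with electrostatic repulsion.
Probab. Theory Related Fields \textbf{107}, 429--449 (1997)

\bibitem{CSV}
Csordas, G., Smith, W., Varga, R.S.: Lehmer pairs of zeros, the de Bruijn--Newman constant $\Lambda$, and the Riemann hypothesis.
Constr. Approx. \textbf{10}, 107--129 (1994)

\bibitem{DE}
Dumitriu, I., Edelman, A.: Eigenvalues of Hermite and Laguerre ensembles: large beta asymptotics.
Ann. Inst. H. Poincar\'e Probab. Statist. \textbf{41}, 1083--1099 (2005)

\bibitem{DI}
Dupuis, P., Ishii, H.: On Lipschitz continuity of the solution mapping to the Skorokhod problem, with applications.
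Stochastics Stochastics Rep. \textbf{35}, 31--62 (1991)

\bibitem{Kab}
Kabluchko, Z.: Lee--Yang zeroes of the Curie--Weiss ferromagnet, unitary Hermite polynomials, and the backward heat flow.
arXiv:2203.05533 (2022)

\bibitem{MSS}
Marcus, A.W., Spielman, D.A., Srivastava, N.: Finite free convolutions of polynomials.
Probab. Theory Related Fields \textbf{182}, 807--848 (2022)

\bibitem{NTW}
Nakano, F., Trinh, K.D., Wang, Z.: Beta ensembles in the freezing regime and finite free convolutions.
arXiv:2603.01356 (2026)

\bibitem{VC}
Van Assche, W., Coussement, E.: Some classical multiple orthogonal polynomials.
J. Comput. Appl. Math. \textbf{127}, 317--347 (2001)

\bibitem{VW}
Voit, M., Woerner, J.H.C.: The differential equations associated with Calogero--Moser--Sutherland particle models in the freezing regime.
arXiv:1910.07888 (2019)

\end{thebibliography}

\end{document}
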